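\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[numbers,sort&compress]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\G}{\mathcal G}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\meas}{meas}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\Sh}{Sh}

\begin{document}
\title{Almost Sure Non-existence of Equilibrium in Incomplete Stock Markets with Non-ordered Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
With complete markets, the existence of equilibrium does not require complete or transitive preferences. When only the shares of $J$ firms are traded against $S$ states, the classical theory assumes smooth utility functions and gives existence for generic endowments and translations of the production sets. We determine exactly when this conclusion extends to non-ordered preferences. If $J\ge S$, equilibrium exists for almost all parameters. If $J=S-1$, it exists for an open dense set of parameters, but may do so on an arbitrarily small fraction of an open set. If $J\le S-2$, there is an economy with no equilibrium for almost every parameter in an open set, although its preferences are smooth, convex, strictly monotone and free of externalities. These results follow from a study of generalized Nash games with subspace constraints, which combines degree theory with Nikodym sets.
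\end{abstract}

\section{Introduction}

Mas-Colell \cite{mascolell} and Shafer-Sonnenschein \cite{shafer} showed that competitive economies and generalized Nash games have equilibria even if preferences are non-ordered, that is, not assumed complete or transitive. Sultana-Valecha \cite{SV} and Bueno-Cotrina-Garc\'ia \cite{BCG} obtained such results by variational methods. The application in \cite{SV} is a production economy under uncertainty in which every contingent commodity has a market.

For general constraint maps, these existence theorems assume lower semi-continuity. That assumption is lost when the contingent markets are replaced by a stock market. The transfers of income available to a consumer then form the range of an $S\times J$ matrix of dividends. The matrix is endogenous, and budget sets collapse where its rank drops. Hart \cite{hart} discovered that such a drop can destroy equilibrium.

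The accepted remedy is generic existence. Duffie-Shafer proved it for exchange economies \cite{DS85} and for stock markets \cite{DS86}; see also Magill-Shafer \cite[Section 4]{MS}, where firms follow the criterion of Grossman-Hart \cite{GH}. With smooth utility functions and technologies, a stock market equilibrium exists for all endowments and translations of the production sets outside a closed null set. The proof has two halves. A fixed point theorem gives a pseudo-equilibrium, in which consumers trade in a $J$-dimensional subspace containing the dividends. Transversality then shows that the dividends generically span this subspace. Bich-Cornet \cite{BC} extended the existence of pseudo-equilibria in financial economies to non-ordered preferences. It is natural to ask whether generic existence extends as well.

We answer this question for all $S$ and $J$. The next table records which properties of the set of parameters admitting an equilibrium hold in every economy with non-ordered preferences (Theorems \ref{positive} and \ref{negative}).
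\begin{center}
\begin{tabular}{l|l|l}
 & contains an open dense set & has full measure\\ \hline
$J\ge S$ & yes & yes\\
$J=S-1$ & yes & no: locally of arbitrarily small measure\\
$J\le S-2$ & no: locally meagre & no: locally null
\end{tabular}
\end{center}
The last line is our main result. The set in question is always dense, so non-existence cannot hold throughout an open set.

Earlier robust examples of non-existence are of a different kind. Busch-Govindan \cite{BG} keep the asset structure fixed. Momi \cite{momi} and Zierhut \cite{zierhut} use Dr\`eze's criterion, in which a firm's objective depends on the final portfolios. We keep the criterion and the parameters of the classical positive theorem.

Two ideas are borrowed from geometry. The first is the Venetian blind construction behind the sets of Nikodym \cite{nikodym}, Davies \cite{davies} and Falconer \cite{falconer}. Chang-Cs\"ornyei \cite{CC} used it to move a line continuously within a null set, if one point of each position is deleted. An economy would have to select the deleted point continuously, and in the plane this obstructs a null example. We overcome the obstruction in dimension at least three by removing zeros of a vector field in stages, while keeping the remaining zeros removable. This second idea is in the spirit of Dranishnikov's counterexample to Chogoshvili's conjecture \cite{dran}.

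\section{Preliminaries}

We write $\G(J,S)$ for the manifold of $J$-dimensional subspaces of $\R^S$, $\meas$ for Lebesgue measure, and $F^\rho$ for the closed $\rho$-neighbourhood of $F$. The notation $x\gg0$ means that all coordinates of $x$ are positive. We use the following known results.
\begin{itemize}
\item[(T1)] \cite{HMM,HLM} Let $X$ be a non-empty compact convex subset of a Euclidean space. If $f:X\times\G(J,S)\to X$ and $\psi_1,\dots,\psi_J:X\times\G(J,S)\to\R^S$ are continuous, then some $(x,L)$ satisfies $f(x,L)=x$ and $\psi_j(x,L)\in L$ for all $j$.
\item[(T2)] (Hopf; see \cite[Chapter 5]{hirsch}) Let $W\subset\R^n$, $n\ge2$, be bounded, open and connected. Let $\Phi:\overline W\to\R^n$ be continuous and non-zero on $\partial W$. For any $z\in W$, some continuous map with the same boundary values vanishes at most at $z$. If $\deg(\Phi,W,0)=0$, some such map vanishes nowhere.
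\item[(T3)] \cite[Theorem VI.4]{HW} If $n\ge3$, every continuous map from a closed subset of $\R\times[0,1]$ to $\R^n\setminus\{0\}$ extends to such a map on $\R\times[0,1]$.
\end{itemize}

The first proposition serves the existence result.

\begin{proposition}\label{cells}
Let $g,\varphi_1,\dots,\varphi_N$ be continuous real functions on a compact metric space. Suppose that $g$ varies by at most $\eps$ between points at distance less than $\mu$, and that some $\varphi_i$ takes strictly opposite signs at any two points at distance at least $\mu$. Then there is a continuous $g'$ with $|g'-g|\le2\eps$ which vanishes only where some $\varphi_i$ vanishes.
\end{proposition}
\begin{proof}
Put $\hat g=\operatorname{sign}(g)\max(|g|-\eps,0)$. Each strict sign pattern of $(\varphi_i)$ defines an open set on which $g$ varies by at most $\eps$. On that set, choose a constant $\sigma=\pm1$ with $\sigma\hat g\ge0$. Take $g'=\hat g+\sigma\min(\eps,|\varphi_1|,\dots,|\varphi_N|)$ on these sets and $g'=\hat g$ elsewhere.
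\end{proof}

The next two propositions serve the non-existence result. We identify $\ell=(c,v)\in\R^2$ with the function $\ell(t)=c+tv$ and with its graph, a line in the plane. For a compact set $C$ of lines and a compact interval $I$, put
$$C(t)=\{\ell(t)\mid\ell\in C\},\qquad \Sh(C,I)=\{(t,\ell(t))\mid t\in I,\ \ell\in C\}.$$
The shadows $\Sh(C^\rho,I)$ decrease to $\Sh(C,I)$ as $\rho\downarrow0$, so their areas converge to its area. A segment $C\subset\R^2$ is \emph{focused at} $t$ if $C(t)$ is a point.

\begin{proposition}\label{blinds}
Let $I$ be a compact interval of length $|I|$, let $t_2\notin I$, and let $t_1$ be the endpoint of $I$ farther from $t_2$. Let $C_0$ be a segment focused at $t_1$, and let $a$ be the length of $C_0(t_2)$. For any $\eps>0$, there is a polygonal path with the same endpoints, uniformly $\eps$-close to $C_0$, whose edges are either kept or discarded in such a way that:
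\begin{itemize}
\item[(a)] the union $C$ of the kept edges satisfies $\meas\Sh(C,I)<\eps$;
\item[(b)] $C(t)\supseteq C_0(t)$ for every $t$ outside the interval with endpoints $t_1,t_2$;
\item[(c)] the discarded edges are focused at $t_2$, and their images at $t_1$ have lengths adding up to $a|I|/d$, where $d=\dist(t_2,I)$.
\end{itemize}
\end{proposition}
\begin{proof}
Let $w$ be the difference of the endpoints of $C_0$. For $s\in I$, let $w_s$ be the affine function $w_s(t)=w(t_2)(t-s)/(t_2-s)$, so that $w_{t_1}=w$. Divide $I$ by equally spaced points $s_0=t_1,s_1,\dots,s_N$.

Suppose $C_{r-1}$ consists of segments whose vectors are positive multiples of $w_{s_{r-1}}$ with sum $w_{s_{r-1}}$. Cut them into short pieces $[\ell,\ell+\lambda w_{s_{r-1}}]$. Replace each piece by two edges meeting at $\ell+\lambda w_{s_r}$. Put the first edge in $C_r$ and discard the second. Finally let $C=C_N$.

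For $t$ as in (b), $w_{s_r}(t)$ has constant sign and its modulus increases with $r$. This gives (b). Since $w_s(t_2)$ is constant and $w_s(t_1)$ is monotone in $s$, we obtain (c). For $t$ between $s_{r-1}$ and $s_r$, the set $C_r(t)$ has measure at most $|w_{s_r}(t)|\le a|I|/(Nd)$. If the later cuts are fine enough, the shadow of $C$ over this subinterval therefore has area at most $(1+a|I|^2/d)/N^2$. Summing over $r$ and taking $N$ large gives (a).
\end{proof}

Part (b) below is a variant of the theorem of Chang-Cs\"ornyei \cite{CC}. We include a proof because we need (a) and (c) at the same time.

\begin{proposition}\label{net}
For any $\eps,\mu>0$ there are a closed set of lines $\mathcal N\subset\R^2$ and a compact set $A\subset[0,1]^2$ with $\meas A>1-\eps$ such that:
\begin{itemize}
\item[(a)] every component of $\R^2\setminus\mathcal N$ has diameter less than $\mu$;
\item[(b)] every $\ell=(c,v)\in\mathcal N$ with $|v|\le2$ meets $A$ at most once;
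\item[(c)] if a line $\ell$ meets $A$ at most once and contains $\beta\in[0,1]^2\setminus A$, then $\ell$ is a limit of lines through $\beta$ which miss $A$.
\end{itemize}
\end{proposition}
\begin{proof}
Start with $A=[0,1]^2$ and with the square grid of mesh $\mu/10$ in the space of lines. Call an edge of the grid active if it contains a line with $|v|\le2$ meeting $[0,1]^2$. There are finitely many active edges.

We perform countably many tasks, in a sequence. Each task removes an open set from $A$ and may replace the active edges by nearby polygonal paths with the same endpoints. The total area removed is kept below $\eps$, and the sum of the displacements below $\mu/10$. Let $A$ and $\mathcal N$ be the limits. Each displaced grid line still separates the two sides of the strip of half-width $\mu/10$ about its original position. This gives (a).

\emph{Tasks for (b).} There is one task for each pair of disjoint rational intervals $I_1,I_2$ whose lengths are at most half their distance. Let $t_1\in I_1$ and $t_2\in I_2$ be the two outermost endpoints, and measure lengths by the norm $|w(t_1)|+|w(t_2)|$. Replace the active paths by fine zigzags of the same length, with each edge focused at $t_1$ or at $t_2$. Apply Proposition \ref{blinds} with $I_1$ to edges of the first kind, and symmetrically with $I_2$ to those of the second kind. The discarded edges have at most half the original total length. Repeat the procedure on them finitely many times, until their length, and hence their shadow over $I_1$, is as small as desired.

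The active paths now form a union $C_1\cup C_2$ of compact sets with both $\meas\Sh(C_i,I_i)$ arbitrarily small. Remove small open neighbourhoods of these two shadows from $A$. Every line sufficiently close to the active paths then misses $A$ over $I_1$ or over $I_2$. Make all later displacements so small that this applies to the limit paths. Any two distinct abscissas lie in some pair $I_1,I_2$, so (b) follows.

\emph{Tasks for (c).} There is one task for each rational interval $I=[t_1,t_1']$ and each integer $r\ge1$. Let $O$ be the open set of lines that meet the current set $A$ only over the interior of $I$. Let $K$ consist of the lines of norm at most $r$ whose open $1/r$-ball lies in $O$. For small $a>0$, cut $\{\ell\mid\ell(t_1)\in a\mathbb Z\}$ into segments of length $a$. Take the finitely many segments within distance $1/(2r)$ of $K$. Apply Proposition \ref{blinds} to each, with $t_2=t_1'+1/r$ and accuracy less than $a$. The kept edges form a set $C\subset O$ whose shadow over $I$ is as small as desired. Remove a small open neighbourhood of this shadow from $A$. The lines of $C$ now miss $A$.

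Let $\ell\in K$ and $t\in[0,1]$ with $\dist(t,I)>1/r$. A rotation of $\ell$ about $(t,\ell(t))$ of size $O(ra)$ brings its value at $t_1$ into $a\mathbb Z$. By Proposition \ref{blinds}(b), if $a$ is small, some line of $C$ through $(t,\ell(t))$ lies within $1/r$ of $\ell$.

Now take $\ell$ and $\beta=(t,\ell(t))$ as in (c). Choose $I$ with $t\notin I$ such that $\ell$ meets the final set $A$ only over the interior of $I$. By compactness, from some stage onwards a fixed ball about $\ell$ lies in the corresponding set $O$. Hence $\ell\in K$ in the task $(I,r)$ for all large $r$, and (c) follows.
\end{proof}

\section{Generalized Nash Games with Subspace Constraints}

Consider finitely many players with non-empty compact convex choice sets $X_i$ in Euclidean spaces, and let $X=\prod_iX_i$. Fix $1\le J\le S$. We assume that:
\begin{itemize}
\item[(a)] each preference map $P_i:X\rightrightarrows X_i$ has open graph in $X\times X_i$, and $x_i\notin co(P_i(x))$;
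\item[(b)] each constraint map $K_i:X\times\G(J,S)\rightrightarrows X_i$ is closed and lower semi-continuous, with non-empty convex values.
\end{itemize}
Let $Z$ be the set of $(x,L)$ with $x_i\in K_i(x,L)$ and $P_i(x)\cap K_i(x,L)=\emptyset$ for all $i$. It is compact by (a) and (b).

Now let the subspace be endogenous. Given a continuous $V:X\to\R^{S\times J}$, we call $x$ a \emph{full-rank equilibrium} for $V$ if $V(x)$ has rank $J$ and $(x,\ran V(x))\in Z$. We ask for which constant matrices $b$ there is a full-rank equilibrium for $V+b$. The following lemma is essentially known; compare \cite{BC}.

\begin{lemma}\label{pseudo}
For any continuous $\psi_1,\dots,\psi_J:X\times\G(J,S)\to\R^S$, there is $(x,L)\in Z$ with $\psi_j(x,L)\in L$ for all $j$.
\end{lemma}
\begin{proof}
Following \cite{shafer}, let $F_i(x,L)$ be the convex hull of the points $x_i'\in K_i(x,L)$ that maximize the distance from $(x,x_i')$ to the complement of the graph of $P_i$. The map $F=\prod_iF_i$ is upper semi-continuous with non-empty compact convex values. Apply (T1) to continuous approximate selections of $F$ \cite{cellina} and pass to the limit. This gives $x\in F(x,L)$ with all $\psi_j(x,L)\in L$. If $P_i(x)$ met $K_i(x,L)$, then $x_i\in F_i(x,L)\subseteq co(P_i(x))$, which is excluded.
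\end{proof}

\subsection{Generic Existence in Codimension One}

\begin{theorem}\label{codim1}
Suppose $J=S-1$. Then the set $\mathcal B$ of matrices $b$ for which $V+b$ has a full-rank equilibrium contains an open dense subset of $\R^{S\times J}$.
\end{theorem}
\begin{proof}
The set $\mathcal B$ is $\sigma$-compact. If its interior is not dense, it is therefore meagre in some open set. After translating $V$, we may take that set to be $\{b\mid |b^j|<3r\text{ for all }j\}$, where superscripts denote columns.

Let $\tilde Z=\{(x,\nu)\mid|\nu|=1,\ (x,\nu^\perp)\in Z\}$ and $y_j(x,\nu)=(\nu,\nu\cdot V^j(x))$. The maps $y_j$ take values in a set $Y=\{(\nu,h)\mid|\nu|=1,\ |h|\le\bar h\}$. Let $\mathcal O$ be the set of $J$-tuples of continuous odd functions $g_j:Y\to\R$ with $\max|g_j(\nu,h)-h|<r$, with the uniform topology. For $g\in\mathcal O$, apply Lemma \ref{pseudo} to $\psi_j(x,\nu^\perp)=g_j(y_j(x,\nu))\nu$. It shows that the functions $g_j\circ y_j$ have a common zero in the compact set
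$$C=\{(x,\nu)\in\tilde Z\mid|\nu\cdot V^j(x)|\le r\text{ for all }j\}.$$
We claim that each $(x_0,\nu_0)\in C$ has a compact neighbourhood $N$ in $\tilde Z$ such that the tuples with no common zero in $N$ are dense in $\mathcal O$. These tuples also form an open set. A finite cover of $C$ then gives a contradiction.

Choose $b_0$ with all $|b_0^j|<2r$ such that the columns of $V(x_0)+b_0$ form a basis of $\nu_0^\perp$. Choose $\delta\in(0,r)$ and $N$ such that every $(x,\nu)\in N$ satisfies $\nu\cdot\nu_0>0$ and $|\nu\cdot(V^j(x)+b_0^j)|<\delta$, and such that $V(x)+b$ has rank $J$ whenever all $|b^j-b_0^j|<\delta$.

Distinct points $(\nu,h)$ of $y_j(N)$ give affine functions $\beta\mapsto h+\nu\cdot\beta$ with distinct zero hyperplanes. These hyperplanes meet the open $\delta$-ball about $b_0^j$. So any two of the functions have strictly opposite signs at some $\beta$ in that ball. Given $\mu>0$, compactness provides a finite subset $Q_j$ of the ball that does this for all pairs of points at distance at least $\mu$. The property survives a small translation of $Q_j$. Since $\mathcal B$ is meagre here, we can choose the translations so that $\prod_jQ_j$ misses $\mathcal B$.

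Given $g\in\mathcal O$, apply Proposition \ref{cells} on $y_j(N)$ to $g_j$ and the functions $h+\nu\cdot\beta$, $\beta\in Q_j$. The resulting change in $g_j$ is uniformly small when $\mu$ is small. It extends to an equally small odd function on $Y$, because $y_j(N)$ and $-y_j(N)$ are disjoint. A common zero $(x,\nu)\in N$ of the new tuple would give $b\in\prod_jQ_j$ with $\ran(V(x)+b)=\nu^\perp$. Then $b\in\mathcal B$, which is impossible. This proves the claim.
\end{proof}

\subsection{Non-existence for Almost All Parameters}

The source of our examples is the following theorem. One may think of $u$ as the plan of a firm, of $u-\beta$ as its dividend, and of $f=0$ as the equilibrium condition.

\begin{theorem}\label{field}
Let $n\ge2$, $\eps>0$ and $u^*=(2,0,\dots,0)\in\R^n$. There is a continuous map $f:\R^n\times\G(1,n)\to\R^n$, with $f(u,l)=u^*-u$ for $|u|_\infty\ge8$, such that
$$E=\{\beta\in[0,1]^n\mid f(u,\R(u-\beta))=0\text{ for some }u\ne\beta\}$$
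has measure less than $\eps$ if $n=2$, and measure zero if $n\ge3$.
\end{theorem}

We first work in a chart. Put $k=n-1$. An element $\ell=(\ell_1,\dots,\ell_k)$ of $(\R^2)^k$ is viewed as the graph in $\R^n$ of $\ell(t)=c+tv$, where $c,v\in\R^k$. Let $M=\R\times(\R^2)^k$. Its point $(\tau,\ell)$ represents the line $\ell$ with the marked point $u=(\tau,\ell(\tau))$. Let $D=[-1,3]\times[-2,2]^k$. For $\beta=(t,b)\in[0,1]\times[0,1]^k$, define
$$\Sigma_\beta=\{(\tau,\ell)\mid\ell(t)=b,\ (\tau,v)\in D\},\qquad\Delta_\beta=\{(\tau,\ell)\in\Sigma_\beta\mid\tau=t\}.$$
Thus $\Sigma_\beta$ consists of marked lines through $\beta$, and $\Delta_\beta$ of those marked at $\beta$. The coordinates $(\tau,v)$ identify $\Sigma_\beta$ with $D\subset\R^n$. Let $F_0=\bigcup_\beta\partial\Sigma_\beta$ and $\Phi_0(\tau,\ell)=(2-\tau,-v)$.

\begin{definition}
Let $F\supseteq F_0$ be compact. Let $\Phi:M\to\R^n$ be continuous, non-zero on $F$ and equal to $\Phi_0$ on $F_0$. The pair $(F,\Phi)$ is \emph{admissible} if, for every $\beta\in[0,1]^n$, $\Phi$ has degree zero on each component of $\Sigma_\beta\setminus F$ that misses $\Delta_\beta$.
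\end{definition}

The pair $(F_0,\Phi_0)$ is admissible, since $\Sigma_\beta\setminus F_0$ is connected and meets $\Delta_\beta$. In general, only finitely many components contain zeros of $\Phi$. By (T2) and Tietze's theorem, admissibility is therefore equivalent to the following condition.
\begin{itemize}
\item[$(*)$] For every $\beta$ there is a continuous $\Psi_\beta:M\to\R^n$ which equals $\Phi$ on $F$ and has no zero in $\Sigma_\beta\setminus\Delta_\beta$.
\end{itemize}

\begin{lemma}\label{thicken}
If $(F,\Phi)$ is admissible, then so is $(F^\rho,\Phi)$ for all small $\rho>0$.
\end{lemma}
\begin{proof}
Fix $\beta=(t,b)$ and take $\Psi_\beta$ from $(*)$. For $\beta'=(t',b')$, let $\sigma$ be the piecewise linear homeomorphism of $\R$ that is the identity outside $[-1,3]$ and sends $t'$ to $t$. The map
$$h(\tau,c,v)=(\sigma(\tau),\,c+b-b'-(t-t')v,\,v)$$
sends $\Sigma_{\beta'}\setminus\Delta_{\beta'}$ onto $\Sigma_\beta\setminus\Delta_\beta$. It tends to the identity on compact sets as $\beta'\to\beta$. So there is $\rho_\beta>0$ such that $|\Psi_\beta\circ h-\Phi|<|\Phi|$ on $F^{2\rho_\beta}$ whenever $|\beta'-\beta|<\rho_\beta$.

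Take a continuous $\chi:M\to[0,1]$ equal to $1$ on $F^{\rho_\beta}$ and to $0$ outside $F^{2\rho_\beta}$. Then $\chi\Phi+(1-\chi)\Psi_\beta\circ h$ verifies $(*)$ for $\beta'$ and $F^{\rho_\beta}$. Compactness of $[0,1]^n$ finishes the proof.
\end{proof}

Condition $(*)$ removes the unwanted zeros for one parameter at a time. The next lemma removes them for most parameters at once and preserves $(*)$ for all parameters. Write $T_\beta(\delta)=\{(\tau,\ell)\in\Sigma_\beta\mid|\tau-t|\ge\delta\}$.

\begin{lemma}\label{step}
Let $n\ge3$, let $(F,\Phi)$ be admissible, and let $\eps>0$. There are $\delta\in(0,\eps)$, a compact $B\subseteq[0,1]^n$ with $\meas B>1-\eps$, and a map $\Phi'$ equal to $\Phi$ on $F$, such that $(F\cup U,\Phi')$ is admissible, where $U=\bigcup_{\beta\in B}T_\beta(\delta)$.
\end{lemma}
\begin{proof}
\emph{Step 1: the set $B$.} Choose $\rho$ with $(F^{4\rho},\Phi)$ admissible, and fix $0<\delta<\min(\rho,\eps)$. The compact sets $T_\beta(\delta)$ depend upper semi-continuously on $\beta$. By $(*)$ and compactness, there are $\kappa>0$ and finitely many maps $\Psi_\alpha$, $\alpha\ge1$, equal to $\Phi$ on $F^{4\rho}$, such that the relatively open sets
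$$O_\alpha=\{\beta\mid|\Psi_\alpha|>\kappa\text{ on }T_\beta(\delta)\}$$
cover $[0,1]^n$. We also arrange that $|\Phi|>\kappa$ on $F^{4\rho}$, and put $\Psi_0=\Phi$. Only values on a bounded set matter, so we may assume that all these maps are uniformly continuous. Choose $\mu$ so small that they vary by less than $\kappa/2$ over distances up to $\sqrt k\,\mu$. We further require $C_n\mu<\rho$, where $C_n\ge\sqrt k$ is a constant, depending only on $n$, that appears in Step 3.

Take $\mathcal N$ and $A$ from Proposition \ref{net} with $\meas A>1-\eps/k$. The set $A^*=\{(t,b)\mid(t,b_j)\in A\text{ for all }j\}$ has measure greater than $1-\eps$. Choose disjoint compact sets $B_\alpha\subseteq A^*\cap O_\alpha$ whose union $B$ still has measure greater than $1-\eps$. Let
$$\mathcal W=\{\ell\mid\ell_j\in\mathcal N\text{ for some }j\}.$$
A line in $\mathcal W$ with $|v|_\infty\le2$ meets $B$ at most once. Hence the compact sets
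$$U_\alpha=(\R\times\mathcal W)\cap\bigcup_{\beta\in B_\alpha}T_\beta(\delta)$$
are disjoint. Choose continuous $\chi_\alpha:M\to[0,1]$, equal to $1$ near $U_\alpha$, with disjoint supports contained in $\{|\Psi_\alpha|>\kappa\}$.

\emph{Step 2: the map $\Phi'$.} Let $C$ be a component of the complement of $\mathcal W$. It is open and has diameter at most $\sqrt k\,\mu$. Pick $\ell_C\in C$ and consider the curves $\psi_\alpha(\tau)=\Psi_\alpha(\tau,\ell_C)$, $\alpha\ge0$. Perturb each curve where its norm is less than $\kappa/2$ so that it avoids $0$. The curves agree on the closed set $\{\tau\mid(\tau,\ell_C)\in F^{4\rho}\}$. By (T3), there are homotopies $H_\alpha:\R\times[0,1]\to\R^n\setminus\{0\}$ from $\psi_0$ to $\psi_\alpha$, stationary on that set. On $\R\times C$, define
$$G(\tau,\ell)=\begin{cases}H_\alpha(\tau,\chi_\alpha(\tau,\ell))&\text{on the support of }\chi_\alpha,\\ \psi_0(\tau)&\text{outside all these supports.}\end{cases}$$
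Doing this for every $C$ gives a continuous non-vanishing map $G$ off $\R\times\mathcal W$.

Put $\Theta=\Phi+\sum_{\alpha\ge1}\chi_\alpha(\Psi_\alpha-\Phi)$ and $N=F^{3\rho}\cup\bigcup_\alpha\{\chi_\alpha=1\}$. On $F^{3\rho}$ we have $\Theta=\Phi$ and $G=\Phi(\tau,\ell_C)$. Where $\chi_\alpha=1$, we have $\Theta=\Psi_\alpha$ and $G=\Psi_\alpha(\tau,\ell_C)$. Thus $|\Theta|>\kappa$ on $N$, and $G\cdot\Theta>0$ at the points of $N$ where $G$ is defined. Choose a continuous $\omega:M\to[0,1]$ equal to $1$ on $F^{2\rho}\cup\bigcup_\alpha U_\alpha$ and to $0$ outside $N$. Define
$$\Phi'=\omega\Theta+(1-\omega)\dist(\ell,\mathcal W)\frac{G}{|G|},$$
where the last term is $0$ for $\ell\in\mathcal W$. This map is continuous and equals $\Phi$ on $F^{2\rho}$. Each of its zeros has $\ell\in\mathcal W$ and $\omega=0$. In particular, it has no zero in the compact set $F\cup U$.

\emph{Step 3: admissibility.} Suppose first that $\beta=(t,b)\in B$. A zero $(\tau,\ell)\in\Sigma_\beta$ of $\Phi'$ has $|\tau-t|<\delta$, and $\ell$ meets $B$ only at $\beta$. The segment from this zero to $(t,\ell)\in\Delta_\beta$ therefore avoids $U$. It avoids $F$ because $\delta<\rho$. So every component of $\Sigma_\beta\setminus(F\cup U)$ that contains a zero meets $\Delta_\beta$, as required.

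Suppose now that $\beta\notin B$. Call $a\in[-2,2]$ \emph{$j$-free} if no line through $\beta$ with $v_j=a$ meets $B$. If a planar line $\ell_j\in\mathcal N$ through $(t,b_j)$ has slope $a\in(-2,2)$, then $a$ is a limit of $j$-free values. When $(t,b_j)\notin A$, this is Proposition \ref{net}(c). When $(t,b_j)\in A$, the value $a$ is itself $j$-free, since a line through $\beta$ with $v_j=a$ could meet $B$ only at $\beta$. By Proposition \ref{net}(a), every subinterval of $[-2,2]$ of length $2\mu$ thus contains a $j$-free value.

Let $\Gamma\subseteq\Sigma_\beta$ consist of the points at which $v_j$ is $j$-free for some $j$. It misses $U$. Every zero of $\Phi'$ in $\Sigma_\beta$ lies in the closure of $\Gamma$, so an arbitrarily short segment joins it to $\Gamma$ within the open set $\Sigma_\beta\setminus(F\cup U)$.

Since $k\ge2$, two points of $\Gamma$ at distance $O(\mu)$ are joined in $\Gamma$ by a path of length $O(\mu)$. Indeed, at each point keep one free coordinate fixed and move the other $v_j$ to nearby free values. Then connect the two resulting points by changing one coordinate at a time. It follows that any path in $\Sigma_\beta\setminus F^{2\rho}$ can be followed within distance $C_n\mu<\rho$ by a path in $\Gamma$. The new path avoids $F\cup U$. It can be made to end on $\Delta_\beta$ if the old one does, because $\Gamma$ does not restrict $\tau$.

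Consequently, all zeros of $\Phi'$ in a component $W$ of $\Sigma_\beta\setminus F^{2\rho}$ lie in a single component $W'$ of $\Sigma_\beta\setminus(F\cup U)$, and $W'$ meets $\Delta_\beta$ if $W$ does. For a component $W'$ that misses $\Delta_\beta$, excision and additivity now express $\deg(\Phi',W',0)$ as a finite sum of terms $\deg(\Phi',W,0)=\deg(\Phi,W,0)$, with each $W$ missing $\Delta_\beta$. These terms vanish because $(F^{2\rho},\Phi)$ is admissible.
\end{proof}

\begin{proof}[Proof of Theorem \ref{field}]
Let $\Sigma=\bigcup_\beta\Sigma_\beta$. We first find a continuous $\Phi:M\to\R^n$, equal to $\Phi_0$ whenever $(\tau,v)\notin\operatorname{int}D$, with no zero in $\Sigma_\beta\setminus\Delta_\beta$ for all $\beta$ outside a set of the required measure.

Suppose $n\ge3$. Starting from $(F_0,\Phi_0)$, apply Lemmas \ref{thicken} and \ref{step} alternately, using $2^{-r}$ as the tolerance in round $r$. We obtain admissible pairs $(F_r,\Phi_r)$ with $F_r\subseteq\operatorname{int}F_{r+1}$ and $\Phi_{r+1}=\Phi_r$ on $F_r$. They define a continuous non-vanishing map $\Phi_\infty$ on the open set $O=\bigcup_rF_r$. By the Borel-Cantelli lemma, almost every $\beta$ belongs to the set $B$ of all but finitely many rounds. For such $\beta$ we have $\Sigma_\beta\setminus\Delta_\beta\subseteq O$.

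Multiply $\Phi_\infty$ by $\min(1,C\dist(\cdot,M\setminus O)/|\Phi_\infty|)$, with $C$ so large that the factor is $1$ on $F_0$, and extend by zero. Restrict the resulting continuous map to $\Sigma$. Since $\Sigma\cap\{(\tau,v)\notin\operatorname{int}D\}=F_0$, Tietze's theorem gives the desired $\Phi$.

Suppose $n=2$. Take $\mathcal N,A$ from Proposition \ref{net} with $\mu=1/2$. The lines of $\mathcal N$ with $|v|\le2$ that meet $A$ form a compact set. On it, the abscissa $t(\ell)$ of the unique meeting point is continuous. Extend it to a continuous function $\R^2\to[0,1]$. Let
$$g(\ell)=\pm\dist(\ell,\mathcal N)-\operatorname{sign}(v)\max(|v|-1,0).$$
Here the sign is constant on each component of $\R^2\setminus\mathcal N$, and opposite to that of $v$ wherever $|v|\ge1$. Then $g$ vanishes only on $\mathcal N$. So, for $\beta\in A$, the map $(t(\ell)-\tau,g(\ell))$ has no zero in $\Sigma_\beta\setminus\Delta_\beta$. If $(\tau,v)\notin[-\frac12,\frac52]\times[-\frac32,\frac32]$, one of its components has the same strict sign as that of $\Phi_0$. Interpolating linearly to $\Phi_0$ in this region creates no zeros and gives $\Phi$.

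In both cases, identify $(\tau,\ell)$ with $(u,l)=((\tau,\ell(\tau)),\R(1,v))$. On $\Sigma$ we have $|u|_\infty\le7$. Choose a continuous $\lambda:M\to[0,1]$ equal to $0$ on $\Sigma$, and to $1$ when $|u|_\infty\ge8$ or $|v|_\infty\ge3$. Define $f=(1-\lambda)\Phi+\lambda(u^*-u)$ on $M$, and $f=u^*-u$ for the remaining directions $l$. This map is continuous.

Suppose $f(u,\R(u-\beta))=0$ with $u\ne\beta=(t,b)$. The first coordinate $\tau$ of $u$ differs from $t$, since otherwise the first component of $f$ would be $2-t\ne0$. So the zero lies in $M$, and $\ell(t)=b$. If $(\tau,v)\notin D$, then
$$f=\bigl(2-\tau,\ -(1-\lambda)v-\lambda(b+(\tau-t)v)\bigr).$$
This vanishes only if $\tau=2$ and $|v|_\infty\le1$, a contradiction. Hence the zero is a zero of $\Phi$ in $\Sigma_\beta\setminus\Delta_\beta$, and $E$ has the asserted measure.
\end{proof}

\section{Smooth Preferences in terms of Binary Relations}

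In the economy below, the map of Theorem \ref{field} enters through marginal rates of substitution. Without order, these rates can be prescribed freely.

\begin{proposition}\label{rates}
Let $g:\R_+^H\to\R^H$ be $C^\infty$ and Lipschitz, with components between two positive constants. For $\Lambda>0$, define a relation on $\R^H_+$ by
\begin{equation}\label{pref}
x'\succ x\iff\sum_{h=1}^Hg_h(x)\bigl(1-e^{-\Lambda(x_h'-x_h)}\bigr)>0.
\end{equation}
\begin{itemize}
\item[(a)] The relation is irreflexive and strictly monotone, its graph is open, and each set $\{x'\mid x'\succ x\}$ is convex.
\item[(b)] The relation is asymmetric if $\Lambda$ is large.
\item[(c)] If $q\cdot x'>q\cdot x$ for all $x'\succ x$, then $q\gg0$. Moreover, for some $\lambda>0$, we have $g_h(x)\le\lambda q_h$ for all $h$, with equality whenever $x_h>0$.
\end{itemize}
\end{proposition}
\begin{proof}
(a) The sum in (\ref{pref}) is continuous, is concave and strictly increasing in $x'$, and vanishes at $x'=x$.

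(b) Suppose $x'\succ x$ and $x\succ x'$, and put $d=\Lambda(x'-x)$. The two inequalities bound every $e^{\pm d_h}$ by a constant depending only on $g$. On the resulting range, $1-e^{-s}\le s-cs^2$ for some $c>0$. Adding the inequalities gives
$$0<(g(x)-g(x'))\cdot d-c'|d|^2\le\bigl(\operatorname{Lip}(g)/\Lambda-c'\bigr)|d|^2,$$
where $c'>0$ depends only on $g$. This is impossible for large $\Lambda$.

(c) Strict monotonicity gives $q\gg0$. Let $\lambda=\max_hg_h(x)/q_h$. If $x_h>0$ and $g_h(x)<\lambda q_h$, move a little expenditure from $h$ to a good attaining the maximum. The new bundle is preferred and costs the same, a contradiction.
\end{proof}

\section{Application to Stock Market Economies}

There are a date $s=0$ and future states $s=1,\dots,S$. Each has finitely many goods, and there are $H$ goods in total. Spot prices $p=(p_0,\dots,p_S)$ belong to the product $\Delta$ of the unit simplices. Firm $j\in\{1,\dots,J\}$ has production set $Y_j+\eta_j$, where $Y_j\subset\R^H$ is non-empty, compact and convex. Each of the finitely many consumers has an endowment $e_i$ and initial shares $\sigma_{ij}\ge0$, with $\sum_i\sigma_{ij}=1$.

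The preferred set $P_i(x,p)\subseteq\R_+^H$ may depend on all consumptions and on the spot prices. We assume throughout:
\begin{itemize}
\item[(P)] $P_i$ has relatively open graph and convex values, $x_i\notin P_i(x,p)$, and $x_i+d\in P_i(x,p)$ for every non-zero $d\ge0$.
\end{itemize}
An \emph{economy} consists of the data $(P_i,Y_j,\sigma_{ij})$. Its \emph{parameters} $(e,\eta)$ range over the open set
$$\Omega=\Bigl\{(e,\eta)\Bigm| e_i+\sum_j\sigma_{ij}(y_j+\eta_j)\gg0\text{ for all }i\text{ and all }y_j\in Y_j\Bigr\}.$$
For plans $z_j\in Y_j+\eta_j$, put $w_i=e_i+\sum_j\sigma_{ij}z_j$. Let $V$ be the $S\times J$ matrix of dividends $V_{sj}=p_s\cdot z_{js}$.

\begin{definition}\label{eq}
An equilibrium consists of consumptions $x_i\in\R^H_+$, plans $z_j$, net share purchases $\theta_i\in\R^J$, spot prices $p$, share prices $\varrho\in\R^J$ and personal state prices $\pi_i\gg0$ in $\R^S$. Writing $q_i=(p_0,\pi_{i1}p_1,\dots,\pi_{iS}p_S)$, we require:
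\begin{itemize}
\item[(a)] $p_0\cdot(x_{i0}-w_{i0})=-\varrho\cdot\theta_i$, and $p_s\cdot(x_{is}-w_{is})=(V\theta_i)_s$ for $s\ge1$;
\item[(b)] $\varrho=V^T\pi_i$, and $q_i\cdot x'>q_i\cdot x_i$ for all $x'\in P_i(x,p)$;
\item[(c)] $z_j$ maximizes $\sum_i\sigma_{ij}\,q_i\cdot z$ over $Y_j+\eta_j$;
\item[(d)] $\sum_ix_i=\sum_iw_i$ and $\sum_i\theta_i=0$.
\end{itemize}
The set of $(e,\eta)\in\Omega$ admitting an equilibrium is denoted by $\mathcal E$.
\end{definition}

Conditions (a) and (b) say that no consumer can afford a preferred bundle, with $\pi_i$ as the multipliers of her budget constraints. Condition (c) is the Grossman-Hart criterion. No rank condition is imposed on $V$.

In equilibrium, $q_i\cdot x_i=q_i\cdot w_i>0$. As preferred sets are open, the strict inequality in (b) is then equivalent to the weak one, which is a closed condition by (P). Hence $\mathcal E$ is the projection of a $\sigma$-compact set and is itself $\sigma$-compact.

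\begin{theorem}\label{positive}
For every economy satisfying \textup{(P)}:
\begin{itemize}
\item[(a)] if $J\ge S$, then $\Omega\setminus\mathcal E$ has measure zero;
\item[(b)] if $J\ge S-1$, then $\mathcal E$ contains an open dense subset of $\Omega$.
\end{itemize}
\end{theorem}
\begin{proof}
Fix $e_i'=e_i+\sum_j\sigma_{ij}\eta_j$, so that $w_i=e_i'+\sum_j\sigma_{ij}y_j$ with $y_j\in Y_j$. Over all plans, let $\underline w\in(0,1)$ be a lower bound for the coordinates of each $w_i$, and $\bar w$ an upper bound for those of $\sum_iw_i$. Put $m=(S+1)\bar w+1$. Let $\mathbf 1_h$ be the unit vector of good $h$. By (P) and compactness, there is $\delta\in(0,1)$ such that $(1-\delta)x_i+\mathbf 1_h\in P_i(x,p)$ for all $i,h,p$ and all consumptions in $[0,m]^H$. Put $\kappa=\delta\underline w$.

Write $\zeta=\sum_i(x_i-w_i)$ and $r_i=(p_s\cdot(x_{is}-w_{is}))_{s\ge1}$. For $L\in\G(\min(J,S),S)$, consider the following game.
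\begin{itemize}
\item Consumer $i$ chooses $x_i\in[0,m]^H$ according to $P_i$, subject to $q_i\cdot x_i\le q_i\cdot w_i$.
\item Firm $j$ maximizes $\sum_i\sigma_{ij}q_i\cdot y_j$ over $Y_j$.
\item For each $s\ge0$, an auctioneer chooses $p_s$ to maximize $p_s\cdot\zeta_s$.
\item One player chooses all $\pi_i\in[\kappa,1/\kappa]^S$, subject to $\pi_i-\pi_{i'}\in L^\perp$, to maximize $\sum_i\pi_i\cdot r_i$.
\end{itemize}
The assumptions of Section 3 hold. Indeed, $q_i\cdot w_i>0$, and the last constraint is the intersection of a box with a continuously varying subspace through its interior point $(1,\dots,1)$.

Take an equilibrium of this game. Adding the budgets and comparing $\pi$ with $(1,\dots,1)$ gives $\sum_{s\ge0}p_s\cdot\zeta_s\le0$. Each term is the largest coordinate of $\zeta_s$ and is at least $-\bar w$. So all coordinates of $x_i$ are at most $m-1$. By monotonicity the budgets bind. The bundle $(1-\delta)x_i+\mathbf 1_h$ lies in the box and must be unaffordable, whence
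$$q_{ih}>\delta\,q_i\cdot w_i\ge\kappa\Bigl(1+\sum_s\pi_{is}\Bigr)\quad\text{for every }h.$$
Thus $p\gg0$ and $\kappa<\pi_{is}<1/\kappa$. The last player's maximum is therefore interior, which gives $r_i\in L$ and $\sum_ir_i=0$. With the binding budgets, we obtain $p_s\cdot\zeta_s=0$ for all $s\ge0$. Hence $\zeta\le0$, and so $\zeta=0$.

No preferred bundle outside the box is affordable either. Otherwise we could shrink it to make it strictly affordable. A convex combination with a bundle slightly larger than $x_i$ would then be preferred, affordable and in the box.

Suppose now that $L=\ran V$, where $V_{sj}=p_s\cdot(y_{js}+\eta_{js})$. Then $\theta_i=V^+r_i$ and $\varrho=V^T\pi_i$, with $V^+$ the pseudo-inverse, give an equilibrium of the economy.

The game depends on the parameters only through $e'$. Adding $b_{sj}(1,\dots,1)$ to $\eta_{js}$ while keeping $e'$ fixed leaves the game unchanged and replaces $V$ by $V+b$. If $J\ge S$, take any equilibrium of the game for $L=\R^S$. At that equilibrium, $V+b$ has rank $S$ for all $b$ outside a proper algebraic set. If $J=S-1$, Theorem \ref{codim1} gives an open dense set of suitable $b$. Fubini's theorem now yields (a). In both cases $\mathcal E$ is residual, by the converse Kuratowski-Ulam theorem \cite[Chapter 15]{oxtoby}: a Borel set whose sections are all meagre is meagre. A residual $\sigma$-compact set has dense interior, which proves (b).
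\end{proof}

We now prove the main result, which shows that both parts of Theorem \ref{positive} are sharp.

\begin{theorem}\label{negative}
Let $1\le J<S$ and $\eps>0$. There is an economy with $S-J+2$ consumers and one good in each future state, in which each consumer has an asymmetric preference of the form \textup{(\ref{pref})} over her own consumption, and there is a non-empty bounded open set $\mathcal U\subset\Omega$, such that:
\begin{itemize}
\item[(a)] if $J=S-1$, then $\meas(\mathcal E\cap\mathcal U)<\eps\meas\mathcal U$;
\item[(b)] if $J\le S-2$, then $\mathcal E\cap\mathcal U$ has measure zero and is meagre.
\end{itemize}
\end{theorem}
\begin{proof}
Put $n=S-J+1$ and take $f,E$ from Theorem \ref{field}. In the economy below, the marginal rates of consumers $1,\dots,n$ reveal the span of the dividends. Prices at date $0$ pass these rates to consumer $0$, whose optimality conditions impose $f=0$.

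\emph{Step 1: a smooth map of matrices.} Let $\Pi$ denote orthogonal projection. Let $\mathcal M_1$ be the set of $n\times n$ matrices within $1/4$, in operator norm, of $I-\Pi_l$ for some $l\in\G(1,n)$. Let $\mathcal M_0$ be the set of those within $1/4$ of $I$. These compact sets are disjoint. For $N$ near $\mathcal M_1$, the least eigenvalue of $NN^T$ is simple, so its eigenline $l(N)$ is continuous. Interpolating with a cut-off function of $N$ gives a continuous $\varphi(u,N)$ with
$$\varphi=f(u,l(N))\ \text{ if }N\in\mathcal M_1,\qquad\varphi=u^*-u\ \text{ if }N\in\mathcal M_0\text{ or }|u|_\infty\ge8.$$
There is a $C^\infty$ map $\hat\varphi$ with the same zeros, with $|\hat\varphi|\le1/2$, and with direction uniformly as close as we wish to that of $\varphi$. To obtain it, cover $\{\varphi\ne0\}$ by countably many small balls. Multiply the value of $\varphi$ at each centre by a bump function of that ball, and add these maps with rapidly decreasing positive weights. In particular, for $u\in[-9,10]^n$ we can ensure
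\begin{equation}\label{inward}
\hat\varphi_s(u,N)>0\ \text{ if }u_s=-9,\qquad\hat\varphi_s(u,N)<0\ \text{ if }u_s\ge8.
\end{equation}

\emph{Step 2: the economy.} We use small positive constants $\delta$ and $\gamma$, chosen in that order, and put $R=2n+20$. The goods at date $0$ are a numeraire, $n$ control goods indexed by $s\le n$, and $n^2$ signal goods indexed by $(i,s)$ with $1\le i,s\le n$. Consumer $0$ initially owns all firms. For $j<J$, let $Y_j=\{0\}$. Firm $J$ uses a net input $a$ of the numeraire to produce net outputs $o\in[-10,10]^n$ in states $1,\dots,n$, subject to
$$\sum_{s\le n}\bigl(o_s+\tfrac12\gamma\delta o_s^2\bigr)\le a\le100n.$$

At the reference parameters, the consumers share equally $18$ units of each control good and $2.75$ units of each signal good. Each has $R$ units in every future state and a large amount of the numeraire. For $j<J$, the reference vector $\eta_j$ is one unit of the good in state $n+j$, and the reference value of $\eta_J$ is $0$.

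Write the future components of $(\eta_1,\dots,\eta_J)$ as the matrix
$$\begin{pmatrix}W'&\eta'\\ W''&\eta''\end{pmatrix},$$
where the top blocks have $n$ rows and the last column belongs to firm $J$. Put $\beta=W'(W'')^{-1}\eta''-\eta'$, or $\beta=-\eta'$ if $J=1$. Let $\mathcal U$ consist of the parameters with $\beta\in(0,1)^n$ whose coordinates, other than $\eta'$, differ from their reference values by less than $\delta$. For small $\delta$, we have $\mathcal U\subset\Omega$. Moreover, control goods have total supply in $(17,19)$, signal goods have total supply in $(2.6,2.9)$, and every consumer has $w_{is}>2n$ in every future state.

Preferences are given by (\ref{pref}). Let $u_s+9$ and $h_{is}$ be consumer $0$'s holdings of control good $s$ and signal good $(i,s)$. Put $u_s=0$ for $s>n$. The marginal rates for the good in future state $s$ are
$$g_{0s}=1+\gamma\delta u_s,\qquad g_{is}=1+\gamma\bigl(R+[i=s]-x_{is}\bigr)\quad(1\le i\le n),$$
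where $[i=s]$ is $1$ if $i=s$ and $0$ otherwise. The rates at date $0$ are
\begin{center}
\begin{tabular}{l|c|c}
good & consumer $0$ & consumer $i\ge1$\\ \hline
numeraire & $1$ & $1$\\
control good $s$ & $1+\hat\varphi_s(u,N)$ & $1$\\
signal good $(i',s)$ & $3-h_{i's}$ & $g_{is}$ if $i'=i$, and $1/4$ otherwise
\end{tabular}
\end{center}
Here $u=(u_1,\dots,u_n)$ and $N_{si}=(3-h_{is}-g_{0s})/\gamma$. Thus each consumer's rates depend only on her own bundle.

Choose $\gamma$ so small that all $g_{is}$ lie in $[1/2,2]$ on bundles not exceeding the total supplies. On such bundles, all rates lie in $[0.1,3]$, and none depends on the holding of the numeraire. Extend the rates to $\R_+^H$ so that Proposition \ref{rates} applies, and take $\Lambda$ large. Finally, take the numeraire endowments so large that the numeraire coordinate of every $w_i$ exceeds three times the combined supply of all other goods.

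\emph{Step 3: state prices.} Suppose $(e,\eta)\in\mathcal U$ admits an equilibrium. Divide all $q_i$ by the price of the numeraire. Proposition \ref{rates}(c) gives $g_i\le\lambda_iq_i$, with equality for goods that $i$ holds. In particular $\lambda_i\ge1$, and so
$$g_i\cdot x_i=\lambda_i\,q_i\cdot x_i\ge q_i\cdot w_i.$$
By our choice of endowments, every consumer holds some numeraire. Hence $\lambda_i=1$.

Let $L=\ran V$ and $r_i=V\theta_i\in L$. Let $\bar g_i$ and $\bar q_i$ denote the future components of $g_i$ and $q_i$. Since $\bar q_i-\bar q_0\in L^\perp$ and $\sum_ir_i=0$, we have $\sum_i\bar q_i\cdot r_i=0$. If $\bar g_{is}<\bar q_{is}$, then $x_{is}=0$ and $r_{is}<0$. Therefore $\sum_i\bar g_i\cdot r_i\ge0$.

For $i\ge1$, the definitions give
$$(\bar g_i-\bar g_0)/\gamma=a_i-r_i,$$
where $a_i$ is within $O(\delta)$ of the $i$th unit vector of $\R^S$. Here and below, the implied constants depend only on $S$. Thus $\sum_{i\ge1}(a_i-r_i)\cdot r_i\ge0$. As $|a_i|\le2$, the Cauchy-Schwarz inequality gives $\sum_{i\ge1}|r_i|\le2n$, and hence also $|r_0|\le2n$. All future consumptions are therefore positive, and $\bar g_i=\bar q_i$. It follows that $a_i-r_i\in L^\perp$, that is,
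\begin{equation}\label{proj}
(\bar g_i-\bar g_0)/\gamma=\Pi_{L^\perp}a_i\qquad(1\le i\le n).
\end{equation}

\emph{Step 4: the markets at date $0$.} The price of each good is at least every consumer's rate for it, and equals the rate of each consumer who holds it.

The price of signal good $(i,s)$ is at least $g_{is}\ge1/2$, so only consumers $0$ and $i$ can hold it. If consumer $0$ held none, its price would be at least $3$ and nobody would hold it. If she held all of it, its price would be below $1/2$. So both consumers hold it, and $3-h_{is}=g_{is}$. Consequently, the $i$th column of $N$ consists of the first $n$ coordinates of the vector (\ref{proj}).

The price of control good $s$ is at least $1$. If consumer $0$ held none, (\ref{inward}) would make its price exceed $1$, and nobody would hold it. If she held all of it, (\ref{inward}) would make its price less than $1$. So she shares it with another consumer, and
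\begin{equation}\label{zero}
\hat\varphi(u,N)=0.
\end{equation}

\emph{Step 5: conclusion.} Firm $J$ maximizes $\sum_{s\le n}(1+\gamma\delta u_s)o_s-a$, so $o=u$. Hence $L$ is spanned by $(u-\beta,0)$ and the columns of $\binom{W'}{W''}$. Those columns are within $O(\delta)$ of the last $J-1$ unit vectors.

If $u=\beta$, then (\ref{proj}) shows that $N$ is within $O(\delta)$ of $I$. For small $\delta$ we get $N\in\mathcal M_0$, and (\ref{zero}) gives $u=u^*$. This is impossible because $u^*\notin[0,1]^n$.

So $l=\R(u-\beta)$ is a line. After normalizing $u-\beta$, the spanning vectors of $L$ are within $O(\delta)$ of an orthonormal family, however small $|u-\beta|$ is. By (\ref{proj}), $N$ is within $O(\delta)$ of $I-\Pi_l$, and $N^T(u-\beta)=0$. For small $\delta$ we get $N\in\mathcal M_1$ and $l(N)=l$. Now (\ref{zero}) gives $f(u,\R(u-\beta))=0$, that is, $\beta\in E$.

With the other parameters fixed, $\beta$ is a translate of $-\eta'$. Fubini's theorem therefore gives
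$$\meas(\mathcal E\cap\mathcal U)\le\meas(E)\meas(\mathcal U).$$
This proves both statements about measure. A $\sigma$-compact null set is meagre, which completes (b).
\end{proof}

\begin{corollary}
Fix $S,J\ge1$. Equilibrium exists for almost all parameters in every economy satisfying \textup{(P)} if and only if $J\ge S$. It exists for an open dense set of parameters in every such economy if and only if $J\ge S-1$.
\end{corollary}

\begin{remark}
\begin{itemize}
\item[(i)] The set $\mathcal E$ is always dense in $\Omega$. For $J<S$, Lemma \ref{pseudo} gives an equilibrium of the game in Theorem \ref{positive} with $\ran V\subseteq L$, and an arbitrarily small $b$ makes $\ran(V+b)=L$. If the preferences and production sets are semi-algebraic, then so is $\mathcal E$, and its complement has lower dimension. So the $C^\infty$ preferences of Theorem \ref{negative} cannot be replaced by semi-algebraic ones.
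\item[(ii)] Applying the same game to the economy of Theorem \ref{negative}(b) shows that Theorem \ref{codim1} fails whenever $J\le S-2$.
\item[(iii)] Our parameters are the endowments and the translations of the production sets. We make no claim about genericity when preferences or the shapes of the production sets are also perturbed. Our consumers do not satisfy the boundary condition of the smooth theory, and we do not know whether Theorem \ref{negative} can hold with continuous ordered preferences.
\end{itemize}
\end{remark}

\begin{thebibliography}{99}
\bibitem{BC} Bich~P, Cornet~B. Existence of pseudo-equilibria in a financial economy. J Fixed Point Theory Appl. 2009;6:305--319.
\bibitem{BCG} Bueno~O, Cotrina~J, Garc\'ia~Y. Generalized ordinal Nash games: variational approach. arXiv:2301.12327.
\bibitem{BG} Busch~LA, Govindan~S. Robust nonexistence of equilibrium with incomplete markets. J Math Econ. 2004;40:641--645.
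\bibitem{cellina} Cellina~A. Approximation of set valued functions and fixed point theorems. Ann Mat Pura Appl. 1969;82:17--24.
\bibitem{CC} Chang~A, Cs\"ornyei~M. The Kakeya needle problem and the existence of Besicovitch and Nikodym sets for rectifiable sets. Proc London Math Soc. 2019;118:1084--1114.
\bibitem{davies} Davies~RO. On accessibility of plane sets and differentiation of functions of two real variables. Proc Cambridge Philos Soc. 1952;48:215--232.
\bibitem{dran} Dranishnikov~AN. On Chogoshvili's conjecture. Proc Amer Math Soc. 1997;125:2155--2160.
\bibitem{DS85} Duffie~D, Shafer~W. Equilibrium in incomplete markets I: a basic model of generic existence. J Math Econ. 1985;14:285--300.
\bibitem{DS86} Duffie~D, Shafer~W. Equilibrium and the role of the firm in incomplete markets. Research paper, Graduate School of Business, Stanford University; 1986.
\bibitem{falconer} Falconer~KJ. Sets with prescribed projections and Nikodym sets. Proc London Math Soc. 1986;53:48--64.
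\bibitem{GH} Grossman~SJ, Hart~OD. A theory of competitive equilibrium in stock market economies. Econometrica. 1979;47:293--329.
\bibitem{hart} Hart~OD. On the optimality of equilibrium when the market structure is incomplete. J Econ Theory. 1975;11:418--443.
\bibitem{HMM} Hirsch~MD, Magill~M, Mas-Colell~A. A geometric approach to a class of equilibrium existence theorems. J Math Econ. 1990;19:95--106.
\bibitem{hirsch} Hirsch~MW. Differential Topology. New York: Springer; 1976.
\bibitem{HW} Hurewicz~W, Wallman~H. Dimension Theory. Princeton: Princeton University Press; 1941.
\bibitem{HLM} Husseini~SY, Lasry~JM, Magill~M. Existence of equilibrium with incomplete markets. J Math Econ. 1990;19:39--67.
\bibitem{MS} Magill~M, Shafer~W. Incomplete markets. In: Hildenbrand~W, Sonnenschein~H, editors. Handbook of Mathematical Economics, Vol.~IV. Amsterdam: North-Holland; 1991.
\bibitem{mascolell} Mas-Colell~A. An equilibrium existence theorem without complete or transitive preferences. J Math Econ. 1974;1:237--246.
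\bibitem{momi} Momi~T. Non-existence of equilibrium in an incomplete stock market economy. J Math Econ. 2001;35:41--70.
\bibitem{nikodym} Nikodym~O. Sur la mesure des ensembles plans dont tous les points sont rectilin\'eairement accessibles. Fund Math. 1927;10:116--168.
\bibitem{oxtoby} Oxtoby~JC. Measure and Category (2nd Edition). New York: Springer; 1980.
\bibitem{shafer} Shafer~W, Sonnenschein~H. Equilibrium in abstract economies without ordered preferences. J Math Econ. 1975;2:345--348.
\bibitem{SV} Sultana~A, Valecha~S. Variational reformulation of generalized Nash equilibrium problems with non-ordered preferences. arXiv:2302.08702.
\bibitem{zierhut} Zierhut~M. Nonexistence of constrained efficient production plans. J Math Econ. 2019;83:127--136.
\end{thebibliography}
\end{document}
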